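# A Lai–Robbins Theorem for Bernoulli Bandits with Rare Markovian Change-Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

For stationary bandits, the theorem of Lai and Robbins gives the leading term of the optimal regret on each instance. We prove a counterpart for bandits with change-points. We consider a fixed number of Bernoulli arms whose means form a stationary Markov chain. The chain jumps at a rate proportional to $\gamma$, with an arbitrary jump law. Under a margin condition on near-ties, the optimal expected regret is $(C+o(1))\sqrt\gamma\,T$ as $\gamma\to0$ and $\gamma T\to\infty$. The constant $C$ is the average value of a detection problem with paid observations. When arms change independently, it splits into a sum over arms, which we compute in closed form for two-level arms. One policy, told only $\gamma$ and $T$, attains $C$ for every such jump law. If changes are detectable and $\gamma T\ge\log^3T$, knowing $T$ suffices.

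**Keywords:** Non-stationary bandits, asymptotic optimality, Bayesian change-point detection.

## 1. Introduction and related work

In a multi-armed bandit, an agent repeatedly pulls one of $A$ arms and sees only that arm's reward. For stationary rewards, Lai and Robbins (1985) determined how often each inferior arm must be pulled, and so fixed the standard by which algorithms are judged. When means change, an inferior arm must also be revisited in case it has improved. We ask how this should be done and exactly what it costs.

**Passively adaptive policies.** Exp3.S (Auer et al., 2002) and discounted or sliding-window UCB (Garivier and Moulines, 2011) forget old rewards at a preset speed. With $K_T$ stationary segments, their guarantees scale as $\sqrt{K_TT}$ up to logarithms. Garivier and Moulines also showed that hidden improvements of an inferior arm force regret of order $\sqrt T$. Our lower bound builds on that idea.

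**Actively adaptive policies.** Alami (2022), our starting point, gives each arm a hazard rate and combines a stationary bandit, a Bayesian change-point detector and uniform forced exploration. That paper states an $O(\sqrt{AK_TT})$ bound for known $K_T$; we do not use its analysis. Related designs are analysed by Besson et al. (2022) and Huang et al. (2025). AdSwitch (Auer et al., 2019) achieves $O(\sqrt{AK_TT\log T})$ without knowing $K_T$. Gerogiannis et al. (2026) experiment with directing forced pulls toward suspicious arms. These guarantees are orders of magnitude.

**Other related problems.** Mellor and Shapiro (2013) proposed Thompson sampling for the hazard-rate model, and Min and Russo (2023) bound Bayesian regret by an entropy rate. Index policies and constant-factor reward approximations are known for two-state arms observed without noise (Liu and Zhao, 2010; Guha et al., 2010). Khasminskii and Zeitouni (1996) found the exact filtering error for a slow chain under passive observation.

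Our detection problem descends from the square-root inspection law of Barlow et al. (1963) and from detection with controlled sampling (Assaf, 1988; Banerjee and Veeravalli, 2012). The idea of sampling intensely when the posterior exceeds a level comes from that work. To our knowledge, the leading regret constant for noisy bandits with hidden changes has not been determined.

**Contributions and outline.** For Bernoulli arms with rare stationary Markovian changes, we prove a lower bound with an instance-dependent constant (Theorem 1). Under a margin condition, we match it without knowing the jump law (Theorem 2). We compute the constant for independent two-level arms (Theorem 3 and Corollary 1). For detectable changes and $\gamma T\ge\log^3T$, we also remove the knowledge of $\gamma$ (Corollary 2).

Section 2 gives the model, Section 3 the policy, Section 4 the results and Section 5 examples. Proofs are in the appendices.

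## 2. The piece-wise stationary multi-armed bandit problem

Let $\mu_t\in[0,1]^A$ be the vector of means at round $t$. For a vector $\mu$, write $\mu^\star=\max_a\mu_a$ and $\Delta_a=\mu^\star-\mu_a$, and let $G^\star$ be its set of optimal arms. Ties are allowed. We write $\|\cdot\|_G$ for the maximum norm over the coordinates in $G$, and $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence.

**Assumption 1 (Bernoulli rewards).** Given the means and the past, the chosen arm $A_t$ returns a Bernoulli reward with mean $\mu_{A_t,t}$.

**Assumption 2 (Abrupt switching).** There are $h>0$, a Markov kernel $Q$ and a law $\nu$ on $[0,1]^A$, none depending on $\gamma$, such that $(\mu_t)$ is a stationary Markov chain with marginal $\nu$, unaffected by the agent. Its transition law from each $\mu$ is within total variation $(h\gamma)^2$ of
$$(1-h\gamma)\,\delta_\mu+h\gamma\,Q(\mu,\cdot).\tag{1}$$

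This covers local, global and correlated changes. In the *local switching model*, each arm $a$ jumps independently with hazard rate $\gamma_a=h_a\gamma$, according to a kernel $Q_a$ with invariant law $\nu_a$. Then $h=\sum_ah_a$, $\nu=\bigotimes_a\nu_a$, and $Q$ moves arm $a$ with probability $h_a/h$.

**Assumption 3 (Margin).** For some $M$, we have $\nu(0<\Delta_a\le\varepsilon)\le M\varepsilon$ for all $a$ and $\varepsilon>0$.

This holds when $\nu$ has finite support or a bounded density. The last assumption is used only in Corollary 2.

**Assumption 4 (Detectability).** For some $\lambda>0$ and every $\mu$, we have $Q(\mu,\{y:\|y-\mu\|_\infty\ge\lambda\})\ge\lambda$.

**Regret minimization.** The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T(\mu_t^\star-\mu_{A_t,t}),$$
where the expectation includes the changes. In all limits, $A,h,Q,\nu$ are fixed.

## 3. The inspection framework for bandit feedback

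### 3.1. Subroutine bandit for the stationary environment

The subroutine Elim is successive elimination (Even-Dar et al., 2006). It cycles through the active arms. After cycle $j$, it removes those whose empirical mean is more than $6r_j$ below the best active one, where $r_j=\sqrt{2\log(1/\gamma)/j}$.

### 3.2. Change-point detection with paid observations

The *gain* of a jump from $\mu$ to $y$ is $g=(y^\star-\mu^\star)_+$. The jump is *hidden* if $g>0$ and $y=\mu$ on $G^\star$. Let $\mathcal H(\mu)$ be the set of such $y$, and define
$$w_\mu(dy)=h\,g\,\mathbb I\{y\in\mathcal H(\mu)\}\,Q(\mu,dy).$$

A *plan* of length $\ell$ is a finite binary decision tree. Each internal node names a time in $[0,\ell]$ and an arm to inspect, and the outcome selects a child. Each leaf names a stopping time $\zeta\in[0,\ell]$. Times are non-decreasing along branches, so many inspections may share one instant. Stopping at $\zeta<\ell$ is an *alarm*.

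Under $\mathbb P_\mu$, outcomes are Bernoulli with means $\mu$. Under $\mathbb P_{s,y}$, those at times greater than $s$ have means $y$ instead. If $a_1,a_2,\dots$ are the inspected arms, put
$$U=\mathbb E_\mu\sum_i\Delta_{a_i},\qquad V(y)=\int_0^\ell\mathbb E_{s,y}(\zeta-s)_+\,ds,\qquad F=\mathbb P_\mu(\zeta<\ell).$$
These measure inspection cost, delay and false alarms. For a finite measure $w$ on $\mathcal H(\mu)$, define
$$J_{\ell,p}(\mu,w)=\inf_{\text{plans}}\Big\{U+\int V\,dw+pF\Big\},\qquad J_\ell=\sup_{p>0}J_{\ell,p},\qquad c(\mu,w)=\sup_{\ell>0}\frac{J_\ell}{\ell}.$$
The constant of this paper is
$$C=\int c(\mu,w_\mu)\,\nu(d\mu).\tag{2}$$

### 3.3. Application of the framework

A *schedule* $\sigma$ is a plan with rational length $\ell$ and rational times, together with a rational *credit* $b>0$. Enumerate the schedules as $\sigma^1,\sigma^2,\dots$ and define
$$I(\sigma,\mu)=\frac{U+2A(b+1)}{\ell},\qquad D(\sigma,\mu,y)=g\Big(\frac{V(y)}{\ell}+2\ell F\Big)+\frac{2\ell g}{e^{8bg}-1}.$$
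The last term is extended by continuity at $g=0$. Both functions are continuous in $(\mu,y)$.

An *expert* is a map $e:[0,1]^A\to\{\sigma^1,\dots,\sigma^k\}$ that depends only on $\lfloor k\mu\rfloor$. The policy chooses among experts by exponential weights. Tuning across epochs is in the spirit of Cheung et al. (2019), but here every expert can be scored after every epoch. Set
$$B=\lceil\gamma^{-0.6}\rceil,\qquad n=\lceil\gamma^{-0.3}\rceil,\qquad\eta=r_n.$$

**Algorithm 1** (inputs $\gamma,T,k$). In each epoch of $B$ rounds:

1. **Opening.** Run a fresh Elim for $n$ cycles. Its survivors form the set $G$ of *leaders*, and $\hat m$ is their largest empirical mean. Let $\hat\mu_a$ average the first $\lceil\log(1/\gamma)\rceil$ rewards of arm $a$.
2. **Selection.** Draw an expert $e$ by exponential weights with rate $(\gamma T)^{-1/2}$, using the past losses (3). Set $\sigma=e(\hat\mu)$.
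3. **Waiting.** Continue Elim. Each of these *waiting rounds* advances a clock by $\sqrt\gamma$. Other pulls do not advance the clock and are not shown to Elim.
4. **Inspection.** In each successive clock window of length $\ell$, run the plan afresh. Execute its instructions in order, as soon as the clock has reached their times.
5. **Sweep.** At the plan's time $\zeta$, give each non-leader credit $b$. Pull it, adding each reward minus $(\hat m-\eta)$ to its credit, until the credit is non-positive or $n$ pulls are made. The sweep *succeeds* if some credit ends positive.
6. **Restart.** Switch to a fresh Elim for the rest of the epoch if, after the opening, a sweep succeeds, Elim removes a leader, or the averages of a leader's first $n$ and last $n$ Elim rewards differ by more than $2\eta$.

Let $\hat\mu',\hat m'$ come from the next opening. The loss of expert $e$ for the epoch is $\Lambda(e(\hat\mu))$, where
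$$\Lambda(\sigma)=\gamma B\,I(\sigma,\hat\mu)+D(\sigma,\hat\mu,\hat\mu')\,\big(1-k\|\hat\mu'-\hat\mu\|_G\big)_+\,\mathbb I\{\hat m'>\hat m+2\eta\}.\tag{3}$$

## 4. Performance Analysis

**Theorem 1 (Lower bound).** *Under Assumptions 1 and 2, every family of policies, even one that knows the model, satisfies*
$$\liminf\frac{\mathcal R_T}{\sqrt\gamma\,T}\ge C\qquad\text{as }\gamma\to0,\ \sqrt\gamma\,T\to\infty.$$

**Theorem 2 (Matching upper bound).** *There is a choice $k=k(A,\gamma,T)$ such that, for every model satisfying Assumptions 1–3, Algorithm 1 has*
$$\mathcal R_T=(C+o(1))\sqrt\gamma\,T\qquad\text{as }\gamma\to0,\ \gamma T\to\infty.$$
*Moreover, $C\le2\sqrt{3Ah}$.*

**Remark 1.** The policy is not told $h$, so $\gamma$ conveys only the order of magnitude of the change rate. With $K=h\gamma T$, the regret is at most $(2\sqrt3+o(1))\sqrt{AKT}$.

For $0<x<x'<1$, let $L_j$ be the likelihood ratio of $x'$ to $x$ for $j$ Bernoulli samples of mean $x$. Define
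$$\Phi(x,x')=\exp\Big(\sum_{j\ge1}\frac1j\,\mathbb E\big[1-(1-L_j)_+^2\big]\Big).$$

**Theorem 3 (Value of the detection problem).** *Let $w$ be a finite measure on $\mathcal H(\mu)$.*

*(a) We have $c(\mu,\rho w)=\sqrt\rho\,c(\mu,w)$ for $\rho>0$. Also, $c(\mu,w)>0$ if and only if $w\ne0$.*

*(b) If $w=\sum_aw_a$, where $w_a$ charges only vectors that differ from $\mu$ in coordinate $a$ alone, then $c(\mu,w)=\sum_ac(\mu,w_a)$.*

*(c) Let $w=w_0\delta_y$, where $w_0>0$ and $y$ replaces $\mu_a=x$ by $x'$, with $0<x<\mu^\star<x'<1$. Then*
$$c(\mu,w)=\sqrt{2\Delta_aw_0\,\Phi(x,x')},$$
*and*
$$1\le\frac{c(\mu,w)}{2\sqrt{\Delta_aw_0/\mathrm{kl}(x,x')}}\le\frac{2-x-x'}{2\sqrt{(1-x)(1-x')}}.\tag{4}$$

*(d) If $\mu$ and $w$-almost every $y$ lie in $(0,1)^A$, then*
$$c(\mu,w)\ge\inf_{\alpha\in[0,\infty)^A}\Big\{\sum_a\alpha_a\Delta_a+\int\frac{w(dy)}{\sum_a\alpha_a\mathrm{kl}(\mu_a,y_a)}\Big\}.$$

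Substituting parts (a)–(c) into (2) gives the following.

**Corollary 1 (Local switching).** *In the local switching model, under the conditions of Theorem 2, the optimal regret is*
$$T\sum_aC_a\sqrt{\gamma_a}+o(\sqrt\gamma\,T),$$
*where the $C_a$ do not depend on the hazard rates. If each change of arm $a$ flips it between levels $0<x_a<x_a'<1$, then, with $m_a=\max_{i\ne a}\mu_i$,*
$$C_a=\sqrt{\Phi(x_a,x_a')/2}\;\;\mathbb E_\nu\sqrt{(m_a-x_a)_+(x_a'-m_a)_+}.$$

**Corollary 2 (Unknown change rate).** *There is a policy, depending only on $A$ and $T$, with $\mathcal R_T=(C+o(1))\sqrt\gamma\,T$ for every model satisfying Assumptions 1–4, as $\gamma\to0$ and $T\to\infty$ with $\gamma T\ge\log^3T$.*

**Discussion 1 (What replaces forced exploration).** In case (c), the proof identifies an optimal inspection rule. It tracks the Shiryaev–Roberts statistic, the rescaled posterior odds of a rare change, and pulls the arm while this statistic exceeds a threshold. The Bayesian detector therefore schedules the exploration, and a promising reward is followed up at once.

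**Discussion 2 (Scope).** The results are asymptotic, and we give no convergence rate. The number of experts is exponential in the grid size. For general jump laws, $C$ is given by the variational formula (2), and we do not have a closed form.

## 5. Examples

**A fixed arm against a flipping arm.** Let one arm have mean $1/2$, and let the other flip between $1/2\pm\delta$ with hazard rate $\gamma$, where $0<\delta<1/2$. The log-likelihood ratio is a simple random walk, and (7) below gives $\Phi=(2\delta)^{-2}$. The optimal regret is $(1+o(1))T\sqrt{\gamma/8}$, whatever the fixed value of $\delta$.

**Click-through rates.** For independent two-level arms with all means in $(0,0.1]$, the right side of (4) is below $1.0014$. Monitoring an arm at $x_a<\mu^\star<x'_a$ therefore has a leading cost per round within $0.14\%$ of
$$2\sqrt{\frac{\gamma_a(\mu^\star-x_a)(x'_a-\mu^\star)}{\mathrm{kl}(x_a,x'_a)}}.$$

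**Global changes.** If all means are redrawn together from a bounded density, almost no jump is hidden. Then $C=0$, and the optimal regret is $o(\sqrt\gamma\,T)$.

## 6. Conclusion and Future Works

Under Assumptions 1–3, the $\sqrt\gamma\,T$ term of the optimal regret is the cost of monitoring for hidden changes, and ignorance of the jump law adds nothing to it. It remains open to attain this constant efficiently, to remove the margin condition, and to treat other reward families.

## Appendix A. Preliminaries

Costs are linear under mixing, so randomized plans cannot beat $J_{\ell,p}$. For rational $\ell$, rounding times down to a fine rational grid containing $\ell$ preserves $U$ and $F$, and changes $V$ by a uniformly small amount. Countably many plans therefore suffice, and $J_{\ell,p}(\mu,w_\mu)$ is measurable.

Cut a plan of length $\ell+\ell'$ at time $\ell$. This gives a plan of length $\ell$ and a randomized plan of length $\ell'$, which alarms at once if the first has alarmed. Their inspection costs sum to $U$, their delays sum to at most $V$, and each has alarm probability at most $F$. Thus $J_{\ell+\ell',2p}\ge J_{\ell,p}+J_{\ell',p}$. So $J_\ell$ is superadditive, and Fekete's lemma gives $J_\ell/\ell\to c$.

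Over $H$ rounds from a given state, the environment can be coupled to the chain with kernel (1), with failure probability at most $H(h\gamma)^2$. Within a block or epoch we use that chain, and a *change* means a draw from $Q$.

## Appendix B. Proof of Theorem 1

Fix an integer $\ell$ and a penalty $p$. Put $\kappa=\lceil\gamma^{-1/4}\rceil$, and divide time into blocks of $H=\lceil\ell/\sqrt\gamma\rceil+\kappa$ rounds. Condition on the past, on the policy's randomness, and on the initial state $\mu$ of a block. Suppose some arm is suboptimal, and let $\Delta_{\min}$ be the least positive gap.

We retain only the scenarios with no change or one hidden change. In all of them, the reward sequences of the arms in $G^\star$ have the same law, so we condition on these sequences too.

The policy now defines a plan. Each pull in $G^\star$ advances a clock by $\sqrt\gamma$, and every other pull is an inspection. Stop with $\zeta=\ell$ when the clock reaches $\ell$, or alarm at the $\kappa$-th inspection if that comes first. Either event occurs within the block.

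With no change, the regret is at least $U$, and $U\ge\kappa\Delta_{\min}F$.

A single change to $dy$ at a given round $u\ge2$ has probability at least $(1-h\gamma H)h\gamma\,Q(\mu,dy)$. Whether $u$ is the $(j+1)$-th pull in $G^\star$ is determined before round $u$. Summing over $u$ on these events therefore produces the law $\mathbb P_{j\sqrt\gamma,y}$. From round $u$ on, at least $(\zeta-j\sqrt\gamma)_+/\sqrt\gamma$ pulls are in $G^\star$, and each costs $g$.

The law $\mathbb P_{s,y}$ is constant for $s\in[j\sqrt\gamma,(j+1)\sqrt\gamma)$, so
$$\sum_{j\ge1}\sqrt\gamma\;\mathbb E_{j\sqrt\gamma,y}(\zeta-j\sqrt\gamma)_+\ge V(y)-\ell\sqrt\gamma .$$
Adding the scenarios and using $pF\le pU/(\kappa\Delta_{\min})$, the conditional regret of the block is at least
$$\varphi_\gamma(\mu)=\Big[\frac{(1-h\gamma H)\,J_{\ell,p}(\mu,w_\mu)}{1+p/(\kappa\Delta_{\min})}-h\ell\sqrt\gamma-(h\gamma H)^2\Big]_+.\tag{5}$$
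If all arms are optimal, put $\varphi_\gamma=J_{\ell,p}=0$.

We have $\varphi_\gamma\to J_{\ell,p}$ pointwise. There are $(1+o(1))\sqrt\gamma T/\ell$ blocks, each starting from law $\nu$. Fatou's lemma gives $\liminf\mathcal R_T/(\sqrt\gamma T)\ge\int J_{\ell,p}\,d\nu/\ell$. Let $p\to\infty$ and then $\ell\to\infty$, using Fatou's lemma again. ∎

## Appendix C. Proof of Theorem 2

Fix $k$ for now. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over models with $h,M\le k$, over states, and over the past. Note that $\eta=O(\gamma^{0.15}\sqrt{\log(1/\gamma)})$.

By Hoeffding's inequality, an average of $j$ rewards with a common mean errs by more than $r_j$ with probability at most $2\gamma^4$. In a stationary environment, the following therefore hold for a run of Elim with probability $1-O(B\gamma^4)$:

- No optimal arm is removed.
- An arm removed at cycle $j$ has $\Delta_a>4r_j$.
- An arm surviving cycle $j$ has $\Delta_a\le8r_j$.
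- $|\hat m-\mu^\star|\le\eta$.

No arm is removed while $6r_j\ge1$, so $\hat\mu$ is well defined and uniformly consistent. The regret of a run is at most $S(\mu)+o(1)$, where
$$S(\mu)=\sum_{a:\Delta_a>0}\min\{B\Delta_a,\ 1+128\log(1/\gamma)/\Delta_a\}.$$
We have $\sup S=O(\sqrt{B\log(1/\gamma)})$, and Assumption 3 gives $\int S\,d\nu=O(\log^2(1/\gamma))$.

Call $\mu$ *regular* if no gap lies in $(0,8\eta]$. For such $\mu$, the event above gives $G=G^\star$. Irregular states have $\nu$-measure $O(\eta)$. Define
$$\Gamma^-(\sigma,\mu)=I+h\int D\;\mathbb I\{g>4\eta,\ \|y-\mu\|_{G^\star}\le4\eta\}\,Q(\mu,dy),$$
$$\Gamma_k(\sigma,\mu)=I+h\int D\;\mathbb I\{g>0\}\,(1-k\|y-\mu\|_{G^\star})_+\,Q(\mu,dy).$$
The next two lemmas condition on the past and on the epoch's initial state $\mu$. We write $\mathbb E^0$ for expectation in an epoch without changes.

**Lemma 1 (Regret of an epoch).** *The expected regret of the epoch is at most $2S(\mu)+O(\gamma B^2)$. For regular $\mu$, it is at most*
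$$2S(\mu)+\sqrt\gamma B\,\big(\mathbb E^0\Gamma^-(\sigma,\mu)+o(1)\big).$$

*Proof.* Until the first change, play agrees with the change-free epoch. There, the two runs of Elim cost at most $2S(\mu)+o(1)$.

After an accurate opening, $\theta=\hat m-\eta$ lies in $[\mu^\star-2\eta,\mu^\star]$. Each non-leader then has $\theta-\mu_a\ge\Delta_a/2>2\eta$. Its credit never falls below $-1$, so Wald's identity bounds its regret in a sweep by $2(b+1)$. Each of the at most $\sqrt\gamma B/\ell+1$ windows thus costs at most $\ell I$. Charging $B$ whenever a change occurs proves the first claim.

Now let $\mu$ be regular. Plans and sweeps use $O(n\sqrt\gamma B)=O(\gamma^{-0.4})$ rounds in all. We may discard the following events, since each has probability $o(\sqrt\gamma)$:

- Two changes occur, with probability $O(\gamma^{0.8})$.
- A change falls in the first $An$ rounds or on an inspection or sweep round, with probability $O(\gamma^{0.6})$.
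- The opening is inaccurate or a restart precedes the change, with probability $O(B\gamma^4)$. For sweeps, this uses Hoeffding's inequality and $b\le n\eta$.

It remains to consider one change to $y$ on a waiting round. Any cost of $o(\gamma^{-1/2})$ per change is negligible. This covers the later inspections and sweeps, the run of Elim after a restart, and any term $O(\eta B)$.

If a leader moves by more than $4\eta$, a restart follows within $A(n+1)$ waiting rounds, except with probability $O(\gamma^4)$. Otherwise each waiting round costs at most $g+4\eta$, and only the case $g>4\eta$ matters.

In that case the new best arm is a non-leader, with credit drift $d=y^\star-\theta\ge g$. By Hoeffding's lemma, $\exp(-8d\sum(X_i-\theta))$ is a supermartingale for its rewards $X_i$. So each later sweep fails with conditional probability at most $e^{-8bg}$.

As in Appendix B, index the change by the number $j$ of earlier waiting rounds, and put $s=j\sqrt\gamma\bmod\ell$. Ignoring the other restart conditions and the end of the epoch can only lengthen the wait. The current window's sweep has already occurred with probability at most $F$, and successive sweeps are at most $2\ell$ apart. Hence the expected clock time until a successful sweep is at most
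$$W(s)=\mathbb E_{s,y}(\zeta-s)_++2\ell F+\frac{2\ell}{e^{8bg}-1}.$$
The function $gW$ is bounded, and it is 1-Lipschitz between the plan's finitely many inspection times. Its average over $0\le j<B$ is therefore $D(\sigma,\mu,y)+o(1)$. Multiply by $\gamma^{-1/2}$ to convert to rounds, and integrate against $h\gamma B\,Q(\mu,dy)$. ∎

**Lemma 2 (Accuracy of the losses).** *Let $\sigma\in\{\sigma^1,\dots,\sigma^k\}$ be chosen by the end of the opening. Then*
$$\mathbb E\Lambda(\sigma)\le\gamma B\,(\mathbb E^0\Gamma_k(\sigma,\mu)+o(1)).$$
*For regular $\mu$, also $\mathbb E\Lambda(\sigma)\ge\gamma B\,(\mathbb E^0\Gamma^-(\sigma,\mu)-o(1))$.*

*Proof.* Consistency of $\hat\mu$ handles the first term of (3). The second term is bounded. We may therefore discard two changes, a change in the first $An$ rounds of either epoch, and an inaccurate opening, which together have probability $o(\gamma B)$.

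With no change, the indicator in (3) vanishes. One change occurs between the openings with probability $h\gamma B(1+o(1))$, and its destination $y\sim Q(\mu,\cdot)$ is independent of $\sigma$. In that case $(\hat\mu,\hat\mu')\to(\mu,y)$ uniformly in probability, and
$$\mathbb I\{g>4\eta\}\le\mathbb I\{\hat m'>\hat m+2\eta\}\le\mathbb I\{g>0\}.$$
The other factors are uniformly continuous. The upper bound follows from $G\supseteq G^\star$. The lower bound follows from $G=G^\star$ and $1-4k\eta\to1$. ∎

**Summing over epochs.** Complete the last epoch and add one further opening. This can only increase the regret, and $B=o(T)$. Every epoch starts from law $\nu$, and both $\int S\,d\nu$ and $\eta\gamma B^2$ are $o(\sqrt\gamma B)$. The lemmas give
$$\mathcal R_T\le\gamma^{-1/2}\sum_j\mathbb E\Lambda_j(\sigma_j)+o(\sqrt\gamma\,T),$$
where $j$ indexes epochs.

For $E$ experts, losses in $[0,\bar\Lambda]$ and rate $\xi$, exponential weights has expected loss at most
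$$\frac{\xi\bar\Lambda}{1-e^{-\xi\bar\Lambda}}\Big(\text{loss of any fixed expert}+\frac{\log E}{\xi}\Big)$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.4). This applies because the openings, and hence the losses, do not depend on the experts drawn. With $\xi=(\gamma T)^{-1/2}$, Lemma 2 yields
$$\frac{\mathcal R_T}{\sqrt\gamma\,T}\le\Psi_k+o(1),\qquad\Psi_k=\min_e\int\max_{\|\mu'-\mu\|_\infty\le1/k}\Gamma_k(e(\mu'),\mu)\,\nu(d\mu).\tag{6}$$

By uniformity, there are thresholds $\tau_k\uparrow\infty$, depending only on $A$ and $k$, such that this $o(1)$ is at most $1/k$ whenever $\min(1/\gamma,\gamma T)\ge\tau_k$. Let $k(A,\gamma,T)$ be the largest such $k$, or $1$ if there is none. It tends to infinity, so it remains to show $\limsup_k\Psi_k\le C$.

**Approximating the constant.** As $k\to\infty$, $\Gamma_k$ decreases to $\Gamma_\infty=I+h\int_{\mathcal H(\mu)}D\,dQ$. Put $C'=\int\inf_\sigma\Gamma_\infty\,d\nu$ and fix a rational $\varepsilon>0$. Dominated convergence gives $k_0$ with
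$$\int\min_{i\le k_0}\Gamma_{k_0}(\sigma^i,\mu)\,\nu(d\mu)\le C'+\varepsilon.$$

Partition the states by the least minimizing index. Choose a compact subset of each part, leaving out arbitrarily little $\nu$-measure. These compact sets are a positive distance apart. For large $k$, one expert with values in $\{\sigma^1,\dots,\sigma^{k_0}\}$ can thus use $\sigma^i$ throughout the $1/k$-neighbourhood of the $i$-th set. These $k_0$ schedules have bounded costs, so $\limsup_k\Psi_k\le C'+\varepsilon$.

Next take an integer $\ell$, $b=\varepsilon\ell$ and $p=2h\ell^2$. Optimizing over plans and using $J_{\ell,p}\le\ell c$ gives
$$\inf_\sigma\Gamma_\infty(\sigma,\mu)\le c(\mu,w_\mu)+2A\Big(\varepsilon+\frac1\ell\Big)+h\int_{\mathcal H(\mu)}\frac{2\ell g}{e^{8\varepsilon\ell g}-1}\,Q(\mu,dy).$$
The last integrand is at most $1/(4\varepsilon)$ and tends to zero as $\ell\to\infty$. Integrating over $\nu$ gives $C'\le C+2A\varepsilon$. Letting $\varepsilon\to0$ and applying Theorem 1 proves the regret formula and $C'=C$.

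Finally, the plan with no inspections or alarm, together with $b=1/2$, has $\Gamma_\infty\le3A/\ell+h\ell$. Optimizing over $\ell$ gives $C\le2\sqrt{3Ah}$. ∎

## Appendix D. Proof of Theorem 3

**(a)** Stretching time by $\sqrt\rho$ multiplies $V$ by $\rho$ and preserves $U$ and $F$. This gives the scaling.

For positivity, condition on the outcomes of optimal arms. The plan then either surely inspects a suboptimal arm or has a deterministic $\zeta$. Hence $J_\ell\ge\min\{\Delta_{\min},\,w(\mathcal H(\mu))\ell^2/2\}>0$ when $w\neq0$. When $w=0$, doing nothing is free.

**(b)** Given a joint plan, simulate every arm but $a$ privately under $\mu$. This gives a randomized plan that inspects only $a$, with the same alarm probability and the same delay against $w_a$. The inspection costs of these $A$ plans sum to $U$. Thus $J_{\ell,Ap}(\mu,w)\ge\sum_aJ_{\ell,p}(\mu,w_a)$.

Conversely, run plans for the $w_a$ in parallel on separate samples, and stop at the first alarm. This gives $J_{\ell,p}(\mu,w)\le\sum_aJ_{\ell,p}(\mu,w_a)$. Let $p\to\infty$ and then $\ell\to\infty$.

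**The odds process.** For a fixed $y$ as in (c) or (d), let $O_t$ start at zero and grow at unit speed. At each inspection, multiply it by the outcome's likelihood ratio of $y$ to $\mu$. Then $O_t$ is the integral over $s\le t$ of the likelihood ratio of $\mathbb P_{s,y}$ to $\mathbb P_\mu$ up to time $t$. Therefore
$$V(y)=\mathbb E_\mu\int_0^\zeta O_t\,dt,\qquad\mathbb E_\mu O_\zeta=\mathbb E_\mu\zeta\le\ell.$$

**(c)** By the simulation in (b), only arm $a$ need be inspected. Write $\Delta=\Delta_a$ and
$$N=\inf\{j\ge1:L_j<1\},\quad N^+=\inf\{j\ge1:L_j\ge1\},\quad Z=L_N,\quad d_i=1-\mathbb EZ^i.$$
On locally bounded functions on $[0,\infty)$, define
$$\mathcal Tf(z)=\mathbb Ef(zL_1),\quad\mathcal T_-f(z)=\mathbb Ef(zZ),\quad\mathcal T_+f(z)=\mathbb E[f(zL_{N^+});N^+<\infty].$$
The walk $\log L_j$ has bounded steps and negative drift. The Wiener–Hopf and Spitzer–Baxter identities (Feller, 1971, Chapters XII and XVIII) state that
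$$\mathrm{Id}-\mathcal T=(\mathrm{Id}-\mathcal T_+)(\mathrm{Id}-\mathcal T_-),\qquad d_i=\exp\Big(-\sum_j\tfrac1j\mathbb E[L_j^i;L_j<1]\Big),$$
$$\mathbb EN=\frac1{\mathbb P(N^+=\infty)}=\exp\Big(\sum_j\tfrac1j\mathbb P(L_j\ge1)\Big).$$
In particular,
$$\Phi(x,x')=\mathbb EN\cdot d_2/d_1^2.\tag{7}$$

*Upper bound.* Wait until $O=\beta$, inspect until $O<\beta$, and repeat. By the renewal–reward theorem, the long-run cost per unit time is
$$\frac{\Delta\mathbb EN+w_0d_2\beta^2/2}{d_1\beta}.\tag{8}$$
Under $\mathbb P_\mu$, the number of inspections by time $\ell$ is almost surely finite. Alarming after a large fixed number of inspections therefore gives finite plans with $F\to0$ and no larger $U$ or $V$. So (8) bounds $c$. Its minimum is $c_*=\sqrt{2\Delta w_0\Phi}$, attained at $\beta_*=\sqrt{2\Delta\mathbb EN/(w_0d_2)}$.

*Lower bound.* We build a potential from the factorization, in the spirit of Novikov and Shiryaev (2005). Put
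$$q(z)=c_*z-\tfrac12w_0z^2,\qquad f_\pm(z)=\tfrac12w_0d_2\big(\pm(z-\beta_*)\big)_+^2.$$
Direct calculation gives $(\mathrm{Id}-\mathcal T_-)q=\Delta\mathbb EN-f_+-f_-$.

Let $u=\sum_{j\ge0}\mathcal T_-^jf_+$ and $v=q+u$. The function $u$ is non-decreasing and vanishes on $[0,\beta_*]$. Markov's inequality gives $\mathcal T_-^jf_+(z)\le f_+(z)(z/\beta_*)(\mathbb EZ)^j$, so $u(z)=O(z^3)$. We obtain
$$(\mathrm{Id}-\mathcal T_-)v=\Delta\mathbb EN-f_-,\qquad(\mathrm{Id}-\mathcal T)v=\Delta-(\mathrm{Id}-\mathcal T_+)f_-\le\Delta.$$
The inequality holds because $f_-$ is non-negative and non-increasing.

Iterating the first identity gives $v(z)\le j\Delta\mathbb EN+\max q+O(z^4)(\mathbb EZ)^j$. Taking $j$ of order $\log(2+z)$ shows $v(z)\le O(\log(2+z))$.

Along any plan, consider
$$v(O_t)+\Delta\cdot\#\{\text{inspections so far}\}+w_0\int_0^tO_s\,ds-c_*t.$$
It starts at zero. It does not decrease between inspections, since $u$ is non-decreasing. Its expected increment at an inspection is non-negative, since $v\le\Delta+\mathcal Tv$. By Jensen's inequality,
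$$U+w_0V\ge c_*\ell(1-F)-O(\log(2+\ell)).$$
Taking $p\ge c_*\ell$ and then $\ell\to\infty$ proves $c\ge c_*$.

*Proof of (4).* Wald's identity gives $\mathrm{kl}(x,x')\,\mathbb EN=\mathbb E\log(1/Z)$. So (8) equals
$$\mathbb E\int_{\beta Z}^\beta\Big(w_0z+\frac{\Delta}{z\,\mathrm{kl}}\Big)dz\ \Big/\ \mathbb E\int_{\beta Z}^\beta dz.$$
The integrand is $2\sqrt{\Delta w_0/\mathrm{kl}}\,\cosh\log(z/z_*)$, where $z_*=\sqrt{\Delta/(w_0\mathrm{kl})}$. This gives the lower bound. For the upper bound, use $Z\ge z_0=(1-x')/(1-x)$ and take $\beta=z_*/\sqrt{z_0}$.

**(d)** Assume $c<\infty$. For each integer $\ell$, take a plan with cost at most $\ell c+1$ at $p=\ell^2$. Then $F\to0$, so $\mathbb E_\mu\zeta/\ell\to1$. Let $\ell\alpha_a$ be the expected number of inspections of arm $a$.

By concavity, inspecting $a$ lowers $\log(1/\ell+O)$ by at most $\mathrm{kl}(\mu_a,y_a)$ in expectation. Hence
$$\mathbb E_\mu\int_0^\zeta\frac{dt}{1/\ell+O_t}\le\ell\sum_a\alpha_a\mathrm{kl}(\mu_a,y_a)+\log(1+\ell^2).$$
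The Cauchy–Schwarz inequality then gives
$$\frac{V(y)+1}{\ell}\ge\frac{(\mathbb E_\mu\zeta/\ell)^2}{\sum_a\alpha_a\mathrm{kl}(\mu_a,y_a)+\log(1+\ell^2)/\ell}.$$
Optimal arms contribute nothing to the sum. The other $\alpha_a$ are bounded, because $U=\ell\sum_a\alpha_a\Delta_a$. Pass to a convergent subsequence and apply Fatou's lemma. ∎

## Appendix E. Proof of Corollary 2

**Calibration.** Choose $j_0$ such that $Aj^3\le2^j$ and $2Aje^{-2j}\le1/8$ for all $j\ge j_0$. Stage $j=j_0,j_0+1,\dots$ has $m=\lceil\log^2T\rceil$ trials of $2^j$ rounds.

Each trial contains $j$ snapshots, evenly spaced from its start to its end. A snapshot averages $j^2$ pulls of every arm. The trial is *positive* if two snapshots differ by more than $2/\sqrt j$ on some arm.

The other rounds of a trial use a fresh Exp3.S. Tuned only to the horizon $n'$, it has regret $O((K+1)\sqrt{An'\log(An')})$ against $K$ changes (Auer et al., 2002, Corollary 8.2).

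Stop after the first stage $\hat\jmath$ in which most trials are positive. Run Algorithm 1 on the remaining rounds with scale $2^{-\hat\jmath}$.

**Accuracy.** If $2^j\le1/(16h\gamma)$, a trial is positive with conditional probability at most $1/8+2h\gamma2^j\le1/4$.

Let $j_1$ be least with $2^{j_1}\ge2/(h\lambda\gamma)$. A trial of that stage contains a jump of size at least $\lambda$ with conditional probability at least $1-e^{-2}-o(1)$. With probability $1-o(1)$, its changes fall in distinct gaps between snapshots and all snapshots are accurate. It is thus positive with conditional probability at least $3/4$.

By Azuma's inequality, with probability $1-o(1/T)$,
$$1/(16h\gamma)<2^{\hat\jmath}\le2^{j_1}.$$
This leaves boundedly many *admissible* values of $\hat\jmath$. The stages up to $j_1$ last $O(m/\gamma)=o(T)$ rounds. Their regret is $O(m\sqrt{\log T/\gamma}+m\log^4T)=o(\sqrt\gamma\,T)$.

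**Regret after calibration.** For admissible $j$, let $R^{(j)}$ be the sum of gaps incurred by Algorithm 1 if it is launched after stage $j$ regardless of the tests. At scale $2^{-j}$, the parameter $h$ becomes $h\gamma2^j$, which stays in a compact subset of $(0,\infty)$. The bound $\Psi_k$ in (6) is non-decreasing in $h$, and $C$ is proportional to $\sqrt h$. Passing to convergent subsequences gives $\mathbb ER^{(j)}\le(C+o(1))\sqrt\gamma\,T$.

It remains to account for dependence between $\hat\jmath$ and later states. Let $Y$ be the sum of the bounds (5) over the blocks after stage $j_1$. Given $\varepsilon>0$, choose $\ell$ and $p$ so that eventually
$$(C-\varepsilon)\sqrt\gamma\,T\le\mathbb EY\le C\sqrt\gamma\,T.$$
The event $\{\hat\jmath=j\}$ is determined before the launch, and (5) holds conditionally on the past. Therefore $\mathbb E[R^{(j)};\hat\jmath\ne j]\ge\mathbb E[Y;\hat\jmath\ne j]$, and so
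$$\mathbb E[R^{(j)};\hat\jmath=j]\le\mathbb E[Y;\hat\jmath=j]+(\varepsilon+o(1))\sqrt\gamma\,T.$$
Sum over the admissible $j$ and let $\varepsilon\to0$. Theorem 1 gives the matching lower bound. ∎
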